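\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\dotp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\argmin}{argmin}
\DeclareMathOperator{\dist}{dist}

\title{The stochastic Ravine method:\\ a short convergence proof from one energy identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For smooth convex minimization in a real Hilbert space, Attouch, Fadili and Kungurtsev established three almost sure properties of the stochastic Ravine method with general extrapolation coefficients: an $o(\cdot)$ rate for the values, weighted summability of the squared gradients, and weak convergence of the iterates. We give a short, self-contained proof of all three, and of the companion theorem for Nesterov's method. In the usual energy, we replace the objective value by an explicit majorant, which is a noisy version of the corrected value known from the optimized gradient method. The resulting energy satisfies an exact identity at every anchor point. The proof consists in taking as anchor first a minimizer, then the current iterate. It needs only square summability of the weighted standard deviations of the errors, where the original theorems on the Ravine method require summability. The gradient estimate also extends to varying step-sizes and to critical extrapolation coefficients.
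\end{abstract}

\noindent\textbf{Keywords:} Ravine method $\cdot$ Nesterov method $\cdot$ stochastic errors $\cdot$ Lyapunov analysis $\cdot$ convergence rates $\cdot$ weak convergence

\section{Introduction}

Let $\cH$ be a real Hilbert space, and consider the problem
\[
(\mathcal P)\qquad \min\{f(x):\ x\in\cH\}.
\]
The following hypotheses are in force throughout:
\begin{equation}\tag{H}\label{H}
\begin{cases}
f:\cH\to\R \text{ is convex and differentiable, } \nabla f \text{ is $L$-Lipschitz, } S:=\argmin f\neq\emptyset;\\
(s_k) \text{ is a non-increasing sequence in } ]0,1/L].
\end{cases}
\end{equation}
The stochastic Ravine accelerated gradient method is the recursion
\begin{equation}\tag{SRAG}\label{SRAG}
\begin{cases}
w_k=y_k-s_k(\nabla f(y_k)+e_k),\\
y_{k+1}=w_k+\alpha_{k+1}(w_k-w_{k-1}).
\end{cases}
\end{equation}
The step-sizes $s_k$ and the extrapolation coefficients $\alpha_k\ge0$ are deterministic, and $e_k$ is a centered random error. Our purpose is to give a simpler proof of the convergence theorems obtained for this method by Attouch, Fadili and Kungurtsev \cite[Theorems 4.1--4.3]{AFK}.

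\subsection{Historical aspects}

The method goes back to Gelfand and Tsetlin \cite{GT}. Attouch and Fadili \cite{AF} pointed out that its iterates are the extrapolated points of Nesterov's method \cite{Nes}. For exact gradients and $\alpha_k$ of the type $1-\alpha/k$ with $\alpha>3$, Chambolle and Dossal \cite{CD} proved weak convergence of Nesterov's iterates, and Attouch and Peypouquet \cite{AP} obtained the rate $o(1/k^2)$. Summability of the gradients was studied in \cite{SDJS,AF}. General coefficients were treated in \cite{AC}, and deterministic errors were added in \cite{ACCR}.

A separate line of work led to the optimized gradient method of Kim and Fessler \cite{KF}. Its Lyapunov analysis \cite{PPR,dST} measures progress by the corrected value $f(y)-\min f-\frac1{2L}\norm{\nabla f(y)}^2$. This is the main idea that we borrow.

\subsection{Inertial algorithms with stochastic gradients}

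The closest work is \cite{AFK}, whose proof has five stages:
\begin{enumerate}[a)]
\item a first energy gives the $\cO(\cdot)$ rate for Nesterov's iterates;
\item a second energy, with a descent inequality taken from \cite{ACCR}, gives the $o(\cdot)$ rate;
\item a second-order difference inequality, also taken from \cite{ACCR}, gives weak convergence;
\item these results are transferred to $(y_k)$ through a pathwise summability lemma for the errors;
\item a Hamiltonian reformulation, a third energy and the study of a quadratic form, combined with the earlier stages, give summability of the gradients.
\end{enumerate}
Stages c), d) and e) contain estimates that are linear in the size of the error, which leads to an $\ell^1$ assumption on the noise.

Since then, Jang and Ryu \cite{JR} and Bo\c t, Fadili and Nguyen \cite{BFN} have proved convergence of the exact iterates for critical coefficients. Salzo \cite{Sal} extended their argument to inexact and stochastic FISTA, obtaining $\cO(\cdot)$ bounds and almost sure weak convergence under a growth condition on the variance. Choudhary, Fadili and Kungurtsev \cite{CFK} obtain $o(\cdot)$ rates and gradient estimates for a related algorithm with explicit Hessian-driven damping. The gradient term in their basic estimate \cite[Lemma 2.1]{CFK} vanishes when that damping is removed.

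\subsection{Contributions}

We replace the five stages by two uses of one identity (Lemma~\ref{lem:id}). The point is to build the energy on the quantity
\[
\theta_{k+1}=s_k\big(f(y_k)-\min f\big)-\tfrac12s_k^2\norm{\nabla f(y_k)}^2+s_k^2\norm{e_k}^2 .
\]
The number $\theta_{k+1}/s_k$ exceeds the value at $w_k$ of every tangent plane of $f-\min f$, with a margin proportional to the squared slope of that plane (Lemma~\ref{lem:maj}). This margin yields summability of the gradients in the very first estimate, so stage e) disappears. Since $\theta_{k+1}$ is defined from $f(y_k)$, stage d) reduces to reading its definition. Stage c) is not needed either, because the $o(\cdot)$ rates show that the energy is asymptotically a squared distance. The errors enter only through their squares, so an $\ell^2$ assumption suffices throughout.

The other ideas in the proof are known. The auxiliary point $z_k$ is the classical one \cite{Nes,BT}. Testing one inequality at a minimizer and at the current iterate, and deducing an $o(\cdot)$ rate from convergence together with summability, follow \cite{CD,AP,AFK}; see \cite{CM} for general stochastic forms of the latter principle. The last step is Opial's argument \cite{Op}, with the countable dense set used in \cite{CP,AFK}. What we add is the noisy majorant $\theta_k$, and the observation that it can replace the objective value in the whole analysis. The only non-elementary probabilistic result that the proof takes for granted is the almost sure convergence of non-negative supermartingales.

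\subsection{A model result}

Take $s_k\equiv s\in\,]0,1/L]$ and $\alpha_{k+1}=1-\alpha/k$ for large $k$, with $\alpha>3$. Suppose that, conditionally on the past, $e_k$ has mean zero and variance $\sigma_k^2$, where $\sum_k k^2\sigma_k^2<+\infty$ almost surely. Then, almost surely,
\[
f(y_k)-\min f=o\Big(\frac1{k^2}\Big),\qquad \sum_k k^2\norm{\nabla f(y_k)}^2<+\infty,
\]
and $(y_k)$ converges weakly to a point of $S$. The assumption in \cite{AFK} is $\sum_k k\sigma_k<+\infty$. For $\sigma_k=k^{-b}$, the requirement thus drops from $b>2$ to $b>3/2$.

\subsection{Contents}

Section~\ref{sec:setting} fixes a common notation for the Nesterov and Ravine methods. Section~\ref{sec:energy} contains the two lemmas, and Section~\ref{sec:conv} the theorem and its proof. Section~\ref{sec:cases} treats the usual coefficients. Two textbook facts are proved in the appendix.

\section{The Nesterov and Ravine methods in a common notation}\label{sec:setting}

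\subsection{Passing from one method to the other}

Start \eqref{SRAG} at $k=0$ and put $x_{k+1}:=w_k$ for $k\geq -1$. Then, for $k\ge1$,
\begin{equation}\tag{SNAG}\label{SNAG}
\begin{cases}
y_k=x_k+\alpha_k(x_k-x_{k-1}),\\
x_{k+1}=y_k-s_k(\nabla f(y_k)+e_k),
\end{cases}
\end{equation}
which is the stochastic Nesterov method. We study \eqref{SNAG} with an arbitrary random initial pair $(x_0,x_1)$. This covers both initializations of \cite{AFK}, namely $x_0=x_1$ and $w_{-1}=y_0$.

As in \cite[Section 4]{AFK}, we take $\cH$ separable (see however Remark~\ref{rem:compl}). Put
\[
\cF_k:=\sigma(x_0,\dots,x_k),\qquad \E_k:=\E[\,\cdot\mid\cF_k],\qquad \sigma_k^2:=\E_k\norm{e_k}^2 .
\]
By \eqref{SNAG}, $y_k$ is $\cF_k$-measurable and $e_k$ is $\cF_{k+1}$-measurable. We will always have $\sigma_k<+\infty$ almost surely. No further integrability is needed, since $\E_k$ can be computed on the sets of $\cF_k$ where $\sigma_k$ and the other $\cF_k$-measurable quantities involved are bounded. Relations between random variables are understood almost surely (a.s.).

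\subsection{Conditions on the coefficients and the errors}

We keep the labels of \cite{AFK}. Assume that
\begin{equation}\tag{$K_0$}\label{K0}
t_k:=1+\sum_{i\ge k}\ \prod_{j=k}^i\alpha_j<+\infty\qquad(k\ge1).
\end{equation}
Then $t_k\ge1$ and $t_k-1=\alpha_kt_{k+1}$. Assume also that, for some $m\in[0,1]$,
\begin{equation}\tag{$K_1$}\label{K1}
t_{k+1}^2-t_k^2\le m\,t_{k+1}\qquad(k\ge1).
\end{equation}
When $m<1$, this condition is called $(K_1^+)$. The condition on the errors is
\begin{equation}\tag{$K_2$}\label{K2}
\E_k e_k=0\quad(k\geq 1),\qquad \sum_k s_k^2t_k^2\sigma_k^2<+\infty\quad\text{a.s.}
\end{equation}
Condition \eqref{K1} has three elementary consequences:
\begin{equation}\label{eq:t}
t_{k+1}\le t_k+1\le 2t_k,\qquad
t_{k+1}(t_{k+1}-1)\le t_k^2-(1-m)t_k,\qquad
\tfrac32t_{k+1}^2\le4t_k^2 .
\end{equation}
For the first, divide \eqref{K1} by $t_{k+1}+t_k$. The second follows from \eqref{K1} if $t_{k+1}\ge t_k$, and from $t_{k+1}(t_{k+1}-1)\le t_k(t_k-1)$ otherwise. For the third, $\rho=t_{k+1}/t_k$ satisfies $\rho^2\le1+\rho$, hence $\rho\le5/3$ and $\rho^2\le8/3$. The first inequality also shows that $\sum_k1/t_k=+\infty$.

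\section{The Ravine method from an energy perspective}\label{sec:energy}

Write $F:=f-\min f$ and $g_k:=\nabla f(y_k)$, and let
\[
\ell_k(p):=F(y_k)+\dotp{g_k}{p-y_k}
\]
be the tangent plane of $F$ at $y_k$.

\subsection{A majorant of the values}

Define
\begin{equation}\label{eq:theta}
\theta_1:=s_1F(x_1),\qquad
\theta_{k+1}:=s_kF(y_k)-\tfrac12s_k^2\norm{g_k}^2+s_k^2\norm{e_k}^2\quad(k\ge1),
\end{equation}
and put $G_1:=0$ and $G_k:=\frac14s_k^2\norm{g_k}^2$ for $k\ge2$. Both $\theta_k$ and $G_k$ are $\cF_k$-measurable.

\begin{lemma}\label{lem:maj}
For every $k\ge1$ and $p\in S$,
\[
\text{\rm(a)}\ \ 0\le s_kF(x_k)\le\theta_k,\qquad
\text{\rm(b)}\ \ s_k\ell_k(x_k)\le\theta_k-G_k,\qquad
\text{\rm(c)}\ \ s_k\ell_k(p)\le-G_k .
\]
\end{lemma}

\begin{proof}
We use the classical inequality (Lemma~\ref{lem:coco})
\begin{equation}\label{eq:coco}
F(y)\ge F(u)+\dotp{\nabla f(u)}{y-u}+\tfrac s2\norm{\nabla f(u)-\nabla f(y)}^2
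\qquad(u,y\in\cH,\ 0<s\le1/L).
\end{equation}
With $u=y_k$, $y=p$ and $s=s_k$, it gives (c). For $k=1$, (a) holds by definition and (b) by convexity.

Now let $k\geq 1$, $u\in\cH$ and $h=\nabla f(u)$. Apply \eqref{eq:coco} at $y=y_k=x_{k+1}+s_k(g_k+e_k)$ with $s=s_k$. The terms in $\dotp{h}{g_k}$ cancel, leaving
\[
F(y_k)\ge F(u)+\dotp{h}{x_{k+1}-u}+\tfrac{s_k}2\norm{g_k}^2+\tfrac{s_k}2\norm h^2+s_k\dotp{h}{e_k}.
\]
Since $\dotp h{e_k}\ge-\frac14\norm h^2-\norm{e_k}^2$, we obtain
\[
F(u)+\dotp{h}{x_{k+1}-u}+\tfrac{s_k}4\norm h^2\le\theta_{k+1}/s_k .
\]
As $s_{k+1}\le s_k$, the choice $u=x_{k+1}$ gives (a) at index $k+1$. In particular $\theta_{k+1}/s_k\le\theta_{k+1}/s_{k+1}$, so the choice $u=y_{k+1}$ gives (b) at index $k+1$.
\end{proof}

\subsection{The energy identity}

To an anchor point $p$ we associate the non-negative energy
\[
V_k(p):=t_k^2\theta_k+\tfrac12\norm{z_k-p}^2,\qquad\text{where}\quad z_k:=x_{k-1}+t_k(x_k-x_{k-1}).
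\]

\begin{lemma}\label{lem:id}
Assume \eqref{K0} and \eqref{K2}, and put $\varepsilon_k:=\frac32s_k^2t_{k+1}^2\sigma_k^2$. For every $k\geq1$ and every $\cF_k$-measurable random point $p$ of $\cH$,
\begin{equation}\label{eq:id}
\E_kV_{k+1}(p)=\tfrac12\norm{z_k-p}^2+s_kt_{k+1}\big[(t_{k+1}-1)\,\ell_k(x_k)+\ell_k(p)\big]+\varepsilon_k .
\end{equation}
\end{lemma}

\begin{proof}
Write $s=s_k$ and $t=t_{k+1}$. Since $t_k-1=\alpha_kt$,
\begin{equation}\label{eq:z}
z_k-x_k=(t_k-1)(x_k-x_{k-1})=t_{k+1}(y_k-x_k).
\end{equation}
Subtracting this from $z_{k+1}-x_k=t(x_{k+1}-x_k)$ gives $z_{k+1}=z_k-st(g_k+e_k)$. Therefore
\begin{align*}
\E_k\big[\tfrac12\norm{z_{k+1}-p}^2\big]&=\tfrac12\norm{z_k-p}^2-st\dotp{g_k}{z_k-p}+\tfrac12s^2t^2\norm{g_k}^2+\tfrac12s^2t^2\sigma_k^2,\\
\E_k\big[t^2\theta_{k+1}\big]&=st^2F(y_k)-\tfrac12s^2t^2\norm{g_k}^2+s^2t^2\sigma_k^2 .
\end{align*}
Add the two lines. By \eqref{eq:z}, $z_k-p=(t-1)(y_k-x_k)+(y_k-p)$, so that
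\[
tF(y_k)-\dotp{g_k}{z_k-p}=(t-1)\ell_k(x_k)+\ell_k(p).\qedhere
\]
\end{proof}

\section{Convergence properties of the stochastic Ravine method}\label{sec:conv}

\begin{theorem}\label{thm:main}
Assume \eqref{H}, \eqref{K0}, \eqref{K1} and \eqref{K2}. Let $(x_k)$ and $(y_k)$ be the Nesterov and Ravine sequences given by \eqref{SNAG}.
\begin{enumerate}[\rm(i)]
\item Almost surely,
\[
f(x_k)-\min f=\cO\Big(\frac1{s_kt_k^2}\Big),\qquad
f(y_k)-\min f=\cO\Big(\frac1{s_kt_{k+1}^2}\Big),
\]
\[
\sum_k s_k^2t_{k+1}^2\norm{\nabla f(y_k)}^2<+\infty .
\]
If $x_0=x_1$, then for every $k\ge1$ we have, in $[0,+\infty]$,
\[
\E[f(x_k)-\min f]\le
\frac{s_1t_1^2\,\E[f(x_0)-\min f]+\frac12\E[\dist(x_0,S)^2]+4\sum_{i\ge1}s_i^2t_i^2\,\E\norm{e_i}^2}{s_kt_k^2}.
\]
\item If $(K_1^+)$ holds, then almost surely
\[
f(x_k)-\min f=o\Big(\frac1{s_kt_k^2}\Big),\quad
f(y_k)-\min f=o\Big(\frac1{s_kt_{k+1}^2}\Big),\quad
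\norm{x_k-x_{k-1}}=o\Big(\frac1{t_k}\Big),
\]
and the following three series converge:
\[
\sum_k s_kt_{k+1}(f(x_k)-\min f),\qquad
\sum_k s_kt_{k+1}(f(y_k)-\min f),\qquad
\sum_k t_k\norm{x_k-x_{k-1}}^2 .
\]
\item If $(K_1^+)$ holds and $\inf_ks_kt_k^2>0$ (for instance, if $\inf_ks_k>0$), then $(x_k)$ and $(y_k)$ converge weakly almost surely to the same $S$-valued random variable.
\end{enumerate}
\end{theorem}

\begin{remark}
The theorem contains Theorems 4.1, 4.2 and 4.3 of \cite{AFK}. Their stronger noise condition $(K_2^+)$, in which $\sum_ks_kt_k\sigma_k<+\infty$ a.s., implies \eqref{K2}. Their Theorem 4.1 is covered by the assertions on $(x_k)$. Their Theorem 4.2 is covered by the assertions on $(y_k)$ in (ii) and (iii): it assumes $\alpha_k\le1$, so $t_k\le1+t_{k+1}\le2t_{k+1}$, and the rate in (ii) is then $o(1/(s_kt_k^2))$. Their Theorem 4.3 is the gradient estimate in (i) for a constant step-size. We do not need their hypothesis $\sum_kt_{k+1}/t_k^2=+\infty$, and the gradient estimate does not need $(K_1^+)$.
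\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:t}, $\varepsilon_k\le4s_k^2t_k^2\sigma_k^2$, so $\sum_k\varepsilon_k<+\infty$ a.s. By Lemma~\ref{lem:maj}(a) and the definition \eqref{eq:theta},
\begin{equation}\label{eq:read}
s_kF(x_k)\le\theta_k\quad(k\geq1),\qquad s_kF(y_k)\le\theta_{k+1}+2G_k\quad(k\ge2).
\end{equation}

\smallskip\noindent
(i) \emph{Anchor at a minimizer.} Let $p$ be $S$-valued and $\cF_1$-measurable. By Lemma~\ref{lem:maj}(b) and (c), the middle term on the right of \eqref{eq:id} is at most $t_{k+1}(t_{k+1}-1)\theta_k-t_{k+1}^2G_k$. Since $\theta_k\ge0$, \eqref{eq:t} gives
\begin{equation}\label{eq:V}
\E_kV_{k+1}(p)\le V_k(p)-(1-m)t_k\theta_k-t_{k+1}^2G_k+\varepsilon_k .
\end{equation}
By the Robbins--Siegmund lemma (Lemma~\ref{lem:RS}), almost surely
\begin{equation}\label{eq:out}
V_k(p)\ \text{converges},\qquad\sum_kt_{k+1}^2G_k<+\infty,\qquad\sum_k(1-m)t_k\theta_k<+\infty .
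\end{equation}
In particular $(t_k^2\theta_k)$ is bounded, and the almost sure assertions follow from \eqref{eq:read} and \eqref{eq:out}.

If $x_0=x_1$, let $p$ be the projection of $x_0=z_1$ onto $S$. Then $V_1(p)=s_1t_1^2F(x_0)+\frac12\dist(x_0,S)^2$. Taking expectations in \eqref{eq:V} and summing gives $s_kt_k^2\,\E F(x_k)\le\E V_k(p)\le\E V_1(p)+\sum_i\E\varepsilon_i$, which implies the stated bound.

\smallskip\noindent
(ii) \emph{Anchor at the current iterate.} Put
\[
W_k:=V_k(x_{k-1})=t_k^2\big(\theta_k+\tfrac12\norm{x_k-x_{k-1}}^2\big).
\]
Take $p=x_k$ in \eqref{eq:id}. By \eqref{eq:z} and Lemma~\ref{lem:maj}(b),
\[
\E_kW_{k+1}\le\tfrac12(t_k-1)^2\norm{x_k-x_{k-1}}^2+t_{k+1}^2\theta_k+\varepsilon_k .
\]
Now $(t_k-1)^2\le t_k^2-t_k$, and $t_{k+1}^2\le t_k^2+t_{k+1}\le(t_k^2-t_k)+3t_k$. Hence
\begin{equation}\label{eq:W}
\E_kW_{k+1}\le W_k-W_k/t_k+3t_k\theta_k+\varepsilon_k .
\end{equation}
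Since $m<1$, the last two terms are a.s.\ summable by \eqref{eq:out}. By Lemma~\ref{lem:RS}, almost surely $W_k$ converges and $\sum_kW_k/t_k<+\infty$. As $\sum_k1/t_k=+\infty$, the limit is $0$. This proves the two assertions on $x_k-x_{k-1}$, and shows that $t_k^2\theta_k\to0$. The assertions on the values then follow from \eqref{eq:read}, \eqref{eq:out} and $1\le t_{k+1}\le2t_k$.

\smallskip\noindent
(iii) \emph{The iterates.} Let $D$ be a countable dense subset of $S$. Fix an outcome in the almost sure event on which $W_k\to0$ and $V_k(p)$ converges for every $p\in D$. Since $t_k^2\theta_k\to0$, the $1$-Lipschitz functions $p\mapsto\norm{z_k-p}$ converge pointwise on $D$, hence on $S$. In particular $(z_k)$ is bounded. By \eqref{eq:z} and \eqref{eq:read},
\[
\norm{y_k-x_k}\le\norm{z_k-x_k}\le\sqrt{2W_k}\to0,\qquad F(x_k)\le \frac{W_k}{s_kt_k^2}\to0 .
\]
As $f$ is weakly lower semicontinuous, every weak sequential cluster point of $(z_k)$ therefore lies in $S$. If $a$ and $b$ are two such points, then $\norm{z_k-a}^2-\norm{z_k-b}^2$ converges, and so does $\dotp{z_k}{b-a}$. Thus $\dotp a{b-a}=\dotp b{b-a}$, that is, $a=b$. Hence $(z_k)$, $(x_k)$ and $(y_k)$ converge weakly to the same point of $S$. This limit is weakly measurable, hence measurable because $\cH$ is separable.
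\end{proof}

\begin{remark}\label{rem:compl}
We record three complements.
\begin{enumerate}[a)]
\item \emph{Rates in expectation.} Suppose that $(K_1^+)$ holds, that $x_0,x_1$ are square integrable, and that $\sum_ks_k^2t_k^2\,\E\norm{e_k}^2<+\infty$. Take expectations in \eqref{eq:V} and \eqref{eq:W}, and apply Lemma~\ref{lem:RS} to the resulting deterministic sequences. This gives $t_{k+1}^2\E G_k\to0$ and $\E W_k\to0$, so the rates in (ii) also hold in expectation.

\item \emph{Non-separable spaces.} The theorem holds in any $\cH$ if the random variables are strongly measurable. All iterates then lie a.s.\ in one closed separable subspace $\cH_0$, which we may choose to meet $S$. It suffices to replace $S$ by $S\cap\cH_0$ in the proof of (iii).

\item \emph{Sharpness of \eqref{K2}.} Take $f\equiv0$ on $\R$ and $e_k=\sigma_k\xi_k$, with deterministic $\sigma_k$ and independent uniform signs $\xi_k$. If the conclusions of (ii) and (iii) hold, then $z_k=z_1-\sum_{i<k}s_it_{i+1}\sigma_i\xi_i$ converges a.s. A series with independent uniform signs converges a.s.\ only if its coefficients are square summable (Khintchine--Kolmogorov). When $\alpha_k\le1$, this forces \eqref{K2}.
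\end{enumerate}
\end{remark}

\section{Application to particular parameter choices}\label{sec:cases}

The initial pair is arbitrary, and $t_k$ depends only on $(\alpha_j)_{j\ge k}$. By restarting at a later index, we see that the almost sure assertions of Theorem~\ref{thm:main} require $\alpha_k\geq0$, \eqref{K0} and \eqref{K1} only for large $k$. In each case below, $(K_1^+)$ holds for large $k$, and $t_k/k^r$ has a positive limit for the indicated $r$.

\subsection{Case 1: $\alpha_k=1-\frac{\alpha}{k+c}$ with $\alpha>3$, $c\in\R$, and $r=1$}

The sequence $\tau_k=(k+c-1)/(\alpha-1)$ satisfies $\tau_k=1+\alpha_k\tau_{k+1}$. Iterating this relation gives the partial sums in \eqref{K0}, with remainder $\tau_{n+1}\prod_{j=k}^n\alpha_j=\cO(n^{1-\alpha})$. Hence $t_k=\tau_k$ for large $k$, and \eqref{K1} holds with $m=2/(\alpha-1)$. The choice $c=-1$ is that of the model result, and $c=\alpha$ gives $\alpha_k=k/(k+\alpha)$. For the critical value $\alpha=3$ we have $m=1$, so Theorem~\ref{thm:main}(i) and its gradient estimate still apply.

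\subsection{Case 2: $\alpha_k=1-\frac{\alpha}{k^r}$ with $\alpha>0$ and $r\in\,]0,1[$}

Attouch and Cabot \cite[Propositions 3.3 and 3.4]{AC} show that if $\alpha_k\in[0,1[$ and $\frac1{1-\alpha_{k+1}}-\frac1{1-\alpha_k}\to0$, then \eqref{K0} holds and $(1-\alpha_k)t_{k+1}\to1$. Here this gives $t_k\sim k^r/\alpha$ and $t_{k+1}-t_k=(1-\alpha_k)t_{k+1}-1\to0$. Thus $t_{k+1}^2-t_k^2=o(t_{k+1})$.

\subsection{Case 3: $\alpha_k\equiv\alpha\in[0,1[$, and $r=0$}

Here $t_k\equiv1/(1-\alpha)$, and \eqref{K1} holds with $m=0$.

\begin{corollary}
In each of the three cases, assume \eqref{H}, $\E_ke_k=0$ and $\sum_kk^{2r}s_k^2\sigma_k^2<+\infty$ a.s. Then, almost surely:
\begin{enumerate}[\rm(i)]
\item $f(y_k)-\min f=o\big(1/(s_kk^{2r})\big)$ and $\norm{y_k-y_{k-1}}=o(1/k^r)$;
\item the series $\sum_kk^rs_k(f(y_k)-\min f)$, $\sum_kk^r\norm{y_k-y_{k-1}}^2$ and $\sum_kk^{2r}s_k^2\norm{\nabla f(y_k)}^2$ converge;
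\item if $\inf_ks_kk^{2r}>0$, then $(y_k)$ converges weakly to an $S$-valued random variable.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}. For large $k$ we have $\alpha_{k-1},\alpha_k\in[0,1]$, and therefore $\norm{y_k-y_{k-1}}\le2\norm{x_k-x_{k-1}}+\norm{x_{k-1}-x_{k-2}}$.
\end{proof}

\section{Conclusion, perspectives}

Once the objective value is replaced by the majorant $\theta_k$, the convergence of values, gradients and iterates follows from the identity \eqref{eq:id}, for the Nesterov and Ravine sequences at once. We have not treated convergence of the iterates for critical coefficients, which lies outside \cite{AFK} and is the subject of \cite{JR,BFN,Sal}. Lemma~\ref{lem:maj} uses smoothness of the whole objective. A counterpart for proximal-gradient steps would be the natural route to composite problems.

\appendix
\section{Auxiliary lemmas}

Both lemmas are classical. We include their standard proofs to keep the paper self-contained.

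\begin{lemma}\label{lem:coco}
Under \eqref{H}, inequality \eqref{eq:coco} holds.
\end{lemma}

\begin{proof}
The convex function $\varphi=f-\dotp{\nabla f(u)}{\cdot}$ is minimal at $u$ and has an $L$-Lipschitz gradient. With $q=\nabla\varphi(y)=\nabla f(y)-\nabla f(u)$,
\[
\varphi(u)\le\varphi(y-sq)\le\varphi(y)-s\norm q^2+\tfrac{Ls^2}2\norm q^2\le\varphi(y)-\tfrac s2\norm q^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Robbins and Siegmund \cite{RS}]\label{lem:RS}
For $k\ge1$, let $r_k,a_k,b_k$ be $\cF_k$-measurable random variables with values in $[0,+\infty[$. Suppose that $\E_kr_{k+1}\le r_k-a_k+b_k$ for all $k$, and that $\sum_kb_k<+\infty$ a.s. Then, almost surely, $(r_k)$ has a finite limit and $\sum_ka_k<+\infty$.
\end{lemma}

\begin{proof}
Fix an integer $N$ and let $A_k=\{r_1\le N,\ \sum_{i<k}b_i\le N\}$, so that $A_{k+1}\in\cF_k$ and $A_{k+1}\subset A_k$. The variables
\[
X_k=\mathbf 1_{A_k}\Big(N+r_k+\sum_{i<k}(a_i-b_i)\Big)
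\]
are non-negative, with $X_1\le2N$ and $\E_kX_{k+1}\le\mathbf 1_{A_{k+1}}X_k\le X_k$. They form a non-negative supermartingale, and so have a finite limit a.s. Hence $r_k+\sum_{i<k}a_i$ has a finite limit a.s.\ on $\bigcap_kA_k$, which gives both conclusions on that event. Its probability tends to $1$ as $N\to+\infty$.
\end{proof}

\end{document}
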